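# Short Video Ordering with Constant Storage per Stream: One CDN Transmission per Video in Slotted Peer-to-Peer CDNs with Spare Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The peers of a Peer-to-Peer Content Delivery Network (PCDN) are short of both upload capacity and storage. Gao, Li and Zhao showed how to reorder short video playlists to make the best use of upload capacity when cache contents are fixed. We show that the same freedom also overcomes the storage limit, once cache contents may be replaced.

We use their slotted model, in which $U$ users watch known, arbitrary sets of $T$ equal-size videos. Let $r$ be the average number of viewers per video. We prove that the playlists can be ordered, in expected polynomial time, so that at most
$$O\Big(U\sqrt{\ln(2r)/r}+\sqrt U\ln^3(2UT)\Big)$$
videos are between their first and last play at any time. A family of instances requires $\Omega(U/\sqrt r)$.

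Now suppose that $T\le\exp(U^{1/6})$, that the peers have at least $(1+\varepsilon)U$ upload streams with $0<\varepsilon\le1$, and that they can relay videos to one another. Then storage for $O(1/\varepsilon)$ videos per stream and a logarithmic warm-up suffice for every video to leave the CDN exactly once. Unlimited storage cannot do better. With the same resources, fixed caches or random orders can leave the CDN with almost one transmission per request.

## 1. Introduction

Short video providers lower their delivery costs by moving traffic from conventional CDNs to cheap peer devices. A peer can serve only a few users at once, and it can store only a few videos. Gao, Li and Zhao [1] observed that the server controls the order of each playlist, and used this to address the first limit. For a given cache placement, they find the cheapest orders and schedule by minimum-cost flow and Kőnig's edge coloring theorem.

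However, the second limit remains. If the recommended videos far outnumber the cache positions, most of them are stored at no peer, and no ordering repairs this. Cache replacement is the obvious remedy. It is set aside in [1] because rapidly changing demand makes small caches thrash. This raises a basic question: how much storage does a PCDN need when playback orders and cache replacement are chosen together?

Earlier work leaves this question open. Placement theory for peer-assisted video, such as [3], treats the timing of requests as given. The closest work is SILC [2], which reorders short video playlists heuristically so that plays of one video are close in time at a single cache, and measures the savings on traces. He [4] shows that reordering can replace cache capacity for a single stream of requests with a trie structure. In our problem, all users must be served in every slot and their sets overlap arbitrarily. Steinitz-type theorems [5, 6, 7] bound, in a norm, how far users drift from a common order. They do not directly control the number of distinct videos that this drift forces a cache to keep.

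In this paper, we show that the storage needed is at most linear in the number of users, for every demand pattern with $T\le\exp(U^{1/6})$. Call a video *live* from its first play to its last. Let $V$ be the number of recommended videos and put $r=UT/V$. In the slotted model with known recommendations, we prove the following.

1. **Ordering.** Every instance has orders with $O(U\sqrt{\ln(2r)/r}+\sqrt U\ln^3(2UT))$ live videos in each slot (Theorem 1). Thus concentrated demand, which is what strains upload capacity, lowers the storage bound.
2. **Delivery.** Let $T\le\exp(U^{1/6})$, and let each of $N$ peers have $d$ streams and storage $s$. If $Nd\ge(1+\varepsilon)U$, then with relays and a warm-up, $s=O(d/\varepsilon)$ suffices for exactly $V$ CDN transmissions. If only $Nd\ge U$ and $s/d$ exceeds a constant, then $(1+O(d/s))V+N$ transmissions suffice without relays or warm-up (Corollary 1).
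3. **Optimality.** Some instances need total storage $U/(8\sqrt r)$ to achieve $V$ transmissions (Theorem 3). The main term of Theorem 1 is therefore optimal up to $O(\sqrt{\ln r})$, and the linear bound is optimal up to a constant.

To obtain these results, we give each video a time window and balance the positions of the windows. The key step is a rule for the window lengths. A longer window gives slack to all viewers of the video, and a user with more slack tolerates more imbalance. We lengthen a window until its viewers are jointly tolerant enough. The total length is then bounded by one convergent integral per user.

Section 2 gives the background and Section 3 the model. Section 4 contains the construction, the proofs and the algorithm. Section 5 proves lower bounds and compares other strategies. Section 6 concludes.

## 2. Background and Motivation

### 2.1 Why Small Caches Thrash

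A video fetched only once must stay cached while it is live. Under independent random orders, a video with two or more viewers is live for a constant fraction of the horizon on average. The caches must then hold a constant fraction of the library.

One might ask all users to follow a common order, skipping the videos not recommended to them. Users then advance at different speeds. The fastest viewer of a video determines when it is fetched, and the slowest determines when it can be deleted. Our task is to control this drift for videos whose audiences may differ greatly in size.

### 2.2 Mathematical Tools

We use three known results, together with the max-flow min-cut theorem.

**Fact A (Aden-Ali [9, Theorem 1]).** Let $a_1,\dots,a_m\in\mathbb R^D$ have Euclidean norm at most 1. In $O(Dm)$ time one can sample signs $\xi_i\in\{\pm1\}$ such that each prefix sum $\sum_{i\le t}\xi_ia_i$ is a sum of three, possibly dependent, standard Gaussian vectors.

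This is an efficient form of the subgaussian prefix theorem of Kulkarni, Reis and Rothvoss [8], which builds on [6].

**Fact B (Gaussian concentration [13]).** If $G$ is a standard Gaussian vector and $f$ is $\Lambda$-Lipschitz, then $\Pr[f(G)>\mathbb Ef(G)+\Lambda\sqrt{2z}]\le e^{-z}$.

**Fact C (Kőnig; see [14]).** A bipartite multigraph of maximum degree at most $w$ has a proper edge coloring with $w$ colors, computable in polynomial time.

## 3. System model and problem formulation

### 3.1 Application scenario

A central server knows the videos recommended to every user. It chooses the playback orders, the cache contents in each slot, and the sender of each transmission. In [1] the caches are fixed and filled at no charge. Here they start empty, and every load from the CDN is counted.

For example, let two users share the same $T$ videos, with $T$ even. If their orders are opposite, all $T$ videos are live in slot $T/2$. If their orders agree, only one video is live at a time. We seek a comparable saving for arbitrary overlaps.

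### 3.2 System description

Each user $u\in\{1,\dots,U\}$ has a set $R_u$ of $T$ videos and plays one in each slot $1,\dots,T$. The library is $\mathcal V=\bigcup_uR_u$, of size $V$. The audience of video $v$ is $\mathcal U_v=\{u:v\in R_u\}$. The average audience size $r=UT/V$ lies in $[1,U]$.

There are $N$ peers. Peer $n$ holds a set $S_{n,t}$ of at most $s$ videos in slot $t$. The following rules apply.

- In slot $t$, peer $n$ makes at most $d$ transmissions of videos in $S_{n,t}$. Each goes to a user or to another peer. The latter is called a *relay*.
- A video in $S_{n,t}\setminus S_{n,t-1}$ must have been relayed to $n$ in slot $t-1$ or sent to $n$ by the CDN in slot $t$.
- In slot $t$, each user receives the video it plays from a peer or from the CDN. Users store nothing.

Peer downlinks are not constrained. A schedule may begin with *warm-up* slots $t\le0$, which obey the same rules but have no playback. Appendix A treats unequal peers.

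### 3.3 Problem formulation

The Video Ordering with Cache Replacement (VOCR) problem asks for a schedule that minimizes the number $M$ of CDN transmissions, warm-up included. Every video must leave the CDN, so
$$M\ge V$$
for any storage and bandwidth. We ask how small $s$ can be while this bound is attained.

We first study an auxiliary quantity. Given playback orders, a video is *live* in slot $t$ if it is played in some slot $\le t$ and in some slot $\ge t$. The *width* $K$ of the orders is the largest number of videos live in one slot.

## 4. Theoretical Analysis and Proposed Algorithm

We first construct orders of small width and then turn them into peer schedules. All implied constants are absolute.

### 4.1 Window Construction

Define
$$\Gamma=U\sqrt{\frac{\ln 2r}{r}},\qquad L_0=8+\big\lfloor\sqrt{r\ln2r}\big\rfloor,\qquad L_j=2^jL_0,\qquad \phi(x)=\frac{2^{17}\ln x}{x^2}.$$
On $[8,\infty)$ the function $\phi$ decreases, and $\phi(x)\le4\phi(y)$ whenever $x\le y\le2x$. Let $k^*$ be the least $k\ge0$ with $U\phi(L_k)\le1$. Since $r\le U$, we have $L_{k^*}=O(\sqrt{U\ln2U})$.

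**Window lengths.** Start with $A_0=\mathcal V$ and $\sigma_{u,0}=L_0$. Until the sets become empty, put
$$A_{j+1}=\Big\{v\in A_j:\sum_{u\in\mathcal U_v}\phi(\sigma_{u,j})>1\Big\},\qquad \sigma_{u,j+1}=\sigma_{u,j}+\frac{L_j|R_u\cap A_{j+1}|}{T}.$$
The process ends after $O(\ln 2UT)$ steps. Indeed, every viewer $u$ of a video in $A_j$ has $\sigma_{u,j}\ge L_j/T$, so $A_{j+1}=\emptyset$ once $L_j\ge TL_{k^*}$.

The *scale* $j(v)$ is the largest $j$ with $v\in A_j$. Put $\ell_v=L_{j(v)}$. By induction,
$$\sigma_{u,j}=\frac1T\sum_{v\in R_u}\min(\ell_v,L_j),\qquad\text{and hence}\qquad\sigma_{u,j+1}\le2\sigma_{u,j}.\tag{1}$$
We regard $\sigma_{u,j}$ as the slack of user $u$ at time scale $L_j$.

For $v\in R_u$, the *level* $k(u,v)$ is the largest $k\le k^*$ with $L_k\le\sigma_{u,j(v)}$. Let $R_{u,k}$ be the set of videos of $u$ at level $k$, and let $Q_{u,k}=R_{u,0}\cup\dots\cup R_{u,k}$.

**Lemma 1.** *We have $\sum_v\ell_v/T=O(\Gamma)$. Moreover, every video $v$ satisfies*
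$$\sum_{u\in\mathcal U_v}\phi(L_{k(u,v)})\le5.\tag{2}$$

*Proof.* Summing the defining inequality of $A_{j+1}$ over its members gives
$$\frac{L_j|A_{j+1}|}{T}\le\sum_u(\sigma_{u,j+1}-\sigma_{u,j})\,\phi(\sigma_{u,j})\le4\sum_u\int_{\sigma_{u,j}}^{\sigma_{u,j+1}}\phi(x)\,dx .$$
Therefore
$$\sum_v\frac{\ell_v}T=\frac{VL_0}T+\sum_j\frac{L_j|A_{j+1}|}T\le\frac{UL_0}r+2^{19}U\,\frac{1+\ln L_0}{L_0}=O(\Gamma).$$

Since $v\notin A_{j(v)+1}$, we have $\sum_{u\in\mathcal U_v}\phi(\sigma_{u,j(v)})\le1$. A user with $k=k(u,v)<k^*$ has $L_k\le\sigma_{u,j(v)}<2L_k$, so such users contribute at most 4 to (2). The others contribute at most $U\phi(L_{k^*})\le1$. ∎

**Window positions.** Consider a space with one coordinate for each video, each scale, and each pair $(u,k)$. The vector $a_v$ has the following nonzero entries:

- 1 at video $v$;
- 1 at scale $j(v)$;
- $\sqrt{\phi(L_{k(u,v)})}$ at $(u,k(u,v))$, for each $u\in\mathcal U_v$.

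By (2), $\|a_v\|_2\le3$. We obtain positions by repeated signing, in the manner of Chobanyan's passage from signs to orderings [10]. The use of private coordinates to control the signs themselves follows [11].

Let $q=\lceil\log_2UT\rceil$ and $h_i=2^{i-q}$. Before round $i=0,\dots,q-1$, each video has a set $\mathcal C_i(v)\subset[0,T)$ of candidate positions. It is an arithmetic progression with $1/h_i$ terms and step $h_iT$, whose first term is less than $h_iT$. Initially every first term is 0.

In round $i$, sort the videos by first term. Apply Fact A, with fresh randomness, to the vectors $a_v/3$ in this order. If the sign $\xi^{(i)}_v$ is $+1$, keep the odd-numbered terms of $\mathcal C_i(v)$. Otherwise keep the even-numbered terms. After $q$ rounds one position $\tau_v$ remains. The *window* of $v$ is
$$W_v=\begin{cases}\{\lfloor\tau_v\rfloor+1,\dots,\lfloor\tau_v\rfloor+1+\ell_v\}&\text{if }\tau_v<T-\ell_v,\\ \{1,\dots,T\}&\text{otherwise.}\end{cases}$$

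### 4.2 Width Analysis

**Theorem 1.** *For any $U$ recommendation sets of size $T$ with average audience size $r$, there are playback orders of width*
$$K=O\Big(U\sqrt{\ln(2r)/r}+\sqrt U\ln^3(2UT)\Big).$$
*They can be found in expected polynomial time. In particular, $K=O(U)$ if $T\le\exp(U^{1/6})$.*

The proof has four steps. The first two bound the imbalance of the positions and the loss of slack. The third turns these bounds into a Hall-type inequality for each user. The fourth uses a flow to play almost all videos inside their windows.

Let $z=C\ln(2UT)$ for a sufficiently large constant $C$. For an interval $I\subseteq[0,T)$, put $P_i(v,I)=h_i|\mathcal C_i(v)\cap I|$. Then $P_q(v,I)$ is the indicator of $\tau_v\in I$, and
$$\big|P_0(v,I)-|I|/T\big|\le h_0\le\frac1{UT}.\tag{3}$$
Let $\Delta_i(v,I)$ be $h_i$ times the number of odd-numbered terms of $\mathcal C_i(v)$ in $I$, minus $h_i$ times the number of even-numbered ones. It is determined before round $i$, and
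$$P_{i+1}(v,I)-P_i(v,I)=\xi^{(i)}_v\Delta_i(v,I),\qquad|\Delta_i(v,I)|\le\min\{h_i,P_i(v,I)\}.\tag{4}$$

**Step 1: Imbalance.** For integers $0\le t\le T$, define
$$\delta_{u,k}(t)=|\{v\in R_{u,k}:\tau_v<t\}|-\frac tT|R_{u,k}| .$$

**Lemma 2.** *With probability at least $3/4$, every slot lies in $O(\Gamma+z^2)$ windows, and for all $t$ and $k\le k^*$,*
$$\sum_u\big(|\delta_{u,k}(t)|-L_k/16\big)_+\le\frac U{L_k}+zL_k+1.\tag{5}$$

*Proof.* Fix $t$ and let
$$Y=\sum_v\big(P_q(v,[0,t))-P_0(v,[0,t))\big)a_v .$$
The number of terms of $\mathcal C_i(v)$ in $[0,t)$ is $\lfloor t/(h_iT)\rfloor$, plus one if the first term is less than $t\bmod h_iT$. The value $\Delta_i(v,[0,t))$ is $h_i$ if this number is odd and 0 otherwise. The videos with a nonzero value therefore form a prefix or a suffix of the order used in round $i$.

Hence $Y=\sum_ih_iS_i$, where $S_i$ is a signed prefix or suffix sum of the $a_v$. A suffix sum is the difference of two prefix sums. Given the earlier rounds, $S_i/3$ is thus a sum of at most six standard Gaussian vectors. By Hölder's inequality, the conditional expectation of $e^{\langle y,S_i\rangle}$ is at most $e^{162\|y\|_2^2}$. Since $\sum_{i<q}h_i^2\le1/3$,
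$$\mathbb Ee^{\langle y,Y\rangle}\le e^{54\|y\|_2^2}\quad\text{for every }y.\tag{6}$$

Fix $k$ and write $L=L_k$ and $\delta'_u=Y_{(u,k)}/\sqrt{\phi(L)}$. By (3), $\sum_u|\delta'_u-\delta_{u,k}(t)|\le1$. Let
$$X=\sum_u(|\delta'_u|-L/16)_+=\max_{\eta\in\{0,\pm1\}^U}\sum_u\big(\eta_u\delta'_u-|\eta_u|L/16\big).$$
For $\gamma=64\ln L/L$ we have $54\gamma^2/\phi(L)-\gamma L/16\le-2\ln L$. Bounding the maximum by a sum and using (6),
$$\mathbb Ee^{\gamma X}\le(1+2L^{-2})^U\le e^{2U/L^2}.$$
So $X\le U/L+zL$ except with probability $e^{-z}$. This gives (5).

By (6), each scale coordinate of $Y$ is $O(\sqrt z)$ in absolute value except with probability $2e^{-z}$. A union bound over all $t$, levels and scales leaves failure probability at most $1/4$.

On the good event, an interval $[a,b)\subseteq[0,T)$ with integer endpoints contains the positions of at most a fraction $(b-a)/T$ of the videos of each scale, plus $O(\sqrt z)$. If $t\in W_v$, then $\tau_v\in[t-1-\ell_v,t)\cup[T-\ell_v,T)$. Summing over the $O(z)$ scales, the number of such videos is at most $\sum_v(2\ell_v+1)/T+O(z^2)$. Lemma 1 completes the proof. ∎

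**Step 2: Slack.** Suppose $R_{u,k}\ne\emptyset$. Let $\lambda_{u,k}$ be the least $L_j$ with $\sigma_{u,j}\ge L_k$. Then $\lambda_{u,k}\le\ell_v$ for all $v\in R_{u,k}$, and (1) gives
$$L_k\le\frac1T\sum_{v\in R_u}\min(\ell_v,\lambda_{u,k})<2L_k.\tag{7}$$
For an integer $t\in[\lambda_{u,k},T]$, put
$$I_{uv}=[\,t-\min(\ell_v,\lambda_{u,k}),\,t),\qquad\mu_{u,k}=\frac1T\sum_{v\in Q_{u,k}}\min(\ell_v,\lambda_{u,k})<2L_k .$$
Call $(u,k)$ *depleted at $t$* if fewer than $\mu_{u,k}-L_k/2$ videos $v\in Q_{u,k}$ have $\tau_v\in I_{uv}$. If $R_{u,k}=\emptyset$ or $t<\lambda_{u,k}$, the pair is not depleted.

The intervals $I_{uv}$ depend on both the user and the video, so prefix balance does not control these counts. We use the private coordinates instead.

**Lemma 3.** *With probability at least $3/4$, for all $k$ and $t$, the number of users $u$ with $(u,k)$ depleted at $t$ is $O(U/L_k^2+z^2)$.*

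*Proof.* Fix $k$ and $t$, and write $L=L_k$. Consider only users for which the intervals $I_{uv}$ are defined. Let
$$Z_u^{(i)}=\sum_{v\in Q_{u,k}}P_i(v,I_{uv}).$$
By (3), $|Z^{(0)}_u-\mu_{u,k}|\le1$.

Call $u$ *active* in round $i$ if $|Z_u^{(i')}-Z_u^{(0)}|\le L/4$ for all $i'\le i$. Let $D_i$ be the matrix with entry $\Delta_i(v,I_{uv})$ when $u$ is active and $v\in Q_{u,k}$, and entry 0 otherwise. It is determined before round $i$.

A depleted user has $Z_u^{(q)}<Z_u^{(0)}-L/4$. By (4), its coordinate of
$$F=\sum_{i<q}D_i\xi^{(i)}$$
equals $Z_u^{(i)}-Z_u^{(0)}$ at the first $i$ for which this exceeds $L/4$ in absolute value. So at most $(4/L)^4\|F\|_4^4$ users are depleted.

**Matrix norms.** By (4), the absolute sum of an active row of $D_i$ is at most $Z_u^{(i)}\le2L+1+L/4\le3L$. Every row therefore has squared Euclidean norm at most $3h_iL$.

By (2), a video belongs to $Q_{u,k}$ for at most $5/\phi(L)\le L^2$ users. Every column therefore has absolute sum at most $h_iL^2$. The squared operator norm is at most the product of the largest absolute row and column sums, which is at most $3h_iL^3$. Hence
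$$\|D_iy\|_4^4\le\|D_iy\|_\infty^2\|D_iy\|_2^2\le9h_i^2L^4\|y\|_2^4 .$$
So $y\mapsto\|D_iy\|_4$ is $\sqrt{3h_i}\,L$-Lipschitz. For a standard Gaussian vector $G$, we also have $\mathbb E\|D_iG\|_4\le\big(3U(3h_iL)^2\big)^{1/4}$.

**Concentration.** The vector $\xi^{(i)}$ consists of the video coordinates of $\sum_v\xi_v^{(i)}a_v$. Given the earlier rounds, $\xi^{(i)}/3$ is thus a sum of three standard Gaussian vectors. Fact B shows that, except with probability $3e^{-z}$,
$$\|D_i\xi^{(i)}\|_4=O\Big(\sqrt{h_i}\,\big(U^{1/4}\sqrt L+L\sqrt z\big)\Big).$$
Since $\sum_i\sqrt{h_i}=O(1)$, we get $\|F\|_4^4=O(UL^2+L^4z^2)$. A union bound over $i$, $k$ and $t$ finishes the proof. ∎

**Step 3: A Hall-type inequality.** Define integer *allowances* by $x_u(0)=x_u(T)=0$ and, for $0<t<T$,
$$x_u(t)=\sum_{k:\ |\delta_{u,k}(t)|>L_k/8}\big\lceil|\delta_{u,k}(t)|\big\rceil+\sum_{k:\ (u,k)\text{ depleted at }t\text{ or at }T}2L_k .$$
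If $|\delta|>L_k/8\ge1$, then $\lceil|\delta|\rceil\le4(|\delta|-L_k/16)$. On the events of Lemmas 2 and 3, every $t$ therefore satisfies
$$\sum_ux_u(t)=O\Big(\sum_{k\le k^*}\big(U/L_k+z^2L_k\big)\Big)=O(\Gamma+z^2L_{k^*}).\tag{8}$$

**Lemma 4.** *For integers $0\le a<b\le T$, let $\nu_u(a,b)$ count the videos $v\in R_u$ with $W_v\subseteq\{a+1,\dots,b\}$. Then*
$$\nu_u(a,b)\le b-a+x_u(a)+x_u(b).$$

*Proof.* We may assume that $(a,b)\ne(0,T)$ and that some video is counted. Every counted video satisfies $a\le\tau_v<b-\ell_v$. Let $k$ be the highest level of a counted video, and write $Q=Q_{u,k}$, $\lambda=\lambda_{u,k}$ and $\mu=\mu_{u,k}$. Then $\lambda<b-a$.

Take the intervals $I_{uv}$ at $t=b$. They lie in $[a,b)$. Each counted video belongs to $Q$ and has $\tau_v\in[a,b)\setminus I_{uv}$. Thus
$$\nu_u(a,b)\le\frac{(b-a)|Q|}T+\sum_{k'\le k}\big(|\delta_{u,k'}(a)|+|\delta_{u,k'}(b)|\big)-|\{v\in Q:\tau_v\in I_{uv}\}| .$$

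The terms with $|\delta_{u,k'}|\le L_{k'}/8$ add up to at most $L_k/2$. The other $\delta$ terms are covered by the allowances, since $\delta_{u,k'}$ vanishes at 0 and $T$.

The last count is at least $\mu-L_k/2$ unless $(u,k)$ is depleted at $b$. In that case the further loss is less than $2L_k$. It is covered by $x_u(b)$ if $b<T$, and by $x_u(a)$ if $b=T$, because then $a>0$. Hence
$$\nu_u(a,b)\le\frac{(b-a)|Q|}T-\mu+L_k+x_u(a)+x_u(b).$$

Finally,
$$\frac{(b-a)|Q|}T-\mu=\sum_{v\in Q}\frac{b-a-\min(\ell_v,\lambda)}T\le\sum_{v\in R_u}\frac{b-a-\min(\ell_v,\lambda)}T\le b-a-L_k .$$
The first inequality holds because every summand is positive, and the second is (7). ∎

**Step 4: Playback orders.** Write $W_v=\{\alpha_v+1,\dots,\beta_v\}$.

**Lemma 5.** *Each user $u$ has a playback order with the following two properties for every $t$. At most $x_u(t)$ videos with $\beta_v\le t$ are played after slot $t$. At most $x_u(t)$ videos with $\alpha_v\ge t$ are played in or before slot $t$.*

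*Proof.* **Network construction.** Take a source, a sink, a node for each video of $R_u$ and each slot, and nodes $e_t,f_t$ for $1\le t\le T$. Add the following arcs.

- Arcs of capacity 1 go from the source to each video and from each slot to the sink.
- Arcs of infinite capacity go from $v$ to each slot of $W_v$, to $e_{\alpha_v+1}$ and to $f_{\beta_v}$. They also go from $e_t$ and $f_t$ to slot $t$.
- For $1\le t<T$, the arcs $f_t\to f_{t+1}$ and $e_{t+1}\to e_t$ have capacity $x_u(t)$.

An integral flow of value $T$ decomposes into paths that match videos to slots. A video with $\beta_v\le t$ played after slot $t$ uses $f_t\to f_{t+1}$. A video with $\alpha_v\ge t$ played by slot $t$ uses $e_{t+1}\to e_t$. It remains to show that every finite cut has capacity at least $T$.

**Cut bound.** Split the slots on the source side into maximal intervals. The window of each source-side video lies in one of them. Consider such an interval $H$ containing the windows of $p\ge1$ source-side videos.

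Let $b$ be the largest index in $H$ with $f_b$ on the source side. Let $a+1$ be the smallest index in $H$ with $e_{a+1}$ on the source side. Both exist, and all $p$ windows lie in $\{a+1,\dots,b\}$.

If $b<T$, then $f_{b+1}$ is on the sink side, by the choice of $b$ or the maximality of $H$. The cut then contains an arc of capacity $x_u(b)$. In the same way, it contains an arc of capacity $x_u(a)$ if $a>0$. It also contains the $|H|$ sink arcs of $H$. Since $x_u(0)=x_u(T)=0$, Lemma 4 shows that these arcs have total capacity at least $p$.

Different intervals use different arcs, and each sink-side video contributes its own source arc. The cut therefore has capacity at least $T$. ∎

*Proof of Theorem 1.* With probability at least $1/2$, the events of Lemmas 2 and 3 both hold. Use the orders of Lemma 5, and let $v$ be live in a slot $t\notin W_v$. If $t>\beta_v$, some user plays $v$ after slot $t-1\ge\beta_v$. If $t\le\alpha_v$, some user plays $v$ by slot $t$. By Lemma 2 and (8), the number of videos live in slot $t$ is at most
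$$|\{v:t\in W_v\}|+\sum_u\big(x_u(t-1)+x_u(t)\big)=O(\Gamma+z^2L_{k^*}).$$
This implies the stated bound. The width is easy to check, so we repeat until the bound holds. The expected number of trials is at most two, and each takes polynomial time (Section 4.5). ∎

### 4.3 From Playback Orders to Peer Schedules

Small width bounds the total storage. We must still divide the videos among the peers and respect their concurrency limits. We use the moving-window argument of Shachnai and Tamir [12], and include its short proof.

**Lemma 6.** *Let $p$ and $c$ be positive integers. Suppose that at most $Np$ videos have at most $Nc$ requests in total. They can be placed and served so that each peer holds at most $p+1$ videos and serves at most $c$ requests. Every video gets a copy, and there are fewer than $N$ additional copies in all.*

*Proof.* Add dummy videos without requests until there are $Np$, and sort by number of requests. If the $p$ largest have at most $c$ requests, give $p$ videos to each peer.

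Otherwise, note that the $p$ smallest have at most $c$ requests. So some $p$ consecutive videos have at most $c$ requests, and have more than $c$ together with the next video. Give one peer these $p$ videos and enough requests of the next to reach exactly $c$. There remain $(N-1)p$ videos and at most $(N-1)c$ requests, and induction applies. ∎

**Theorem 2.** *Suppose that orders of width at most $K$ are given, and let $\kappa=\lceil K/N\rceil$. The following schedules can be computed in polynomial time.*

*(a) Let $Nd>U$, $B=\lceil15\kappa N/(Nd-U)\rceil$ and $s\ge2(B+6)\kappa$. With relays and at most $B\lceil\log_32N\rceil$ warm-up slots, there is a schedule with $M=V$. With relays and no warm-up, there is one with $M\le V+3(K+N)$.*

*(b) Let $Nd\ge U$ and $s\ge6\kappa$. Without relays or warm-up, there is a schedule with $M\le(1+4\kappa/s)V+N$.*

*Proof.* We cut the horizon into *epochs*. Each user keeps the videos that the given order puts in an epoch, but may play them in a different order.

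Suppose that the transmissions of an epoch of $w$ slots are assigned to peers that hold the videos throughout the epoch, at most $dw$ to each peer. As in [1], split each peer into $d$ unit streams with at most $w$ transmissions each. Represent a request by an edge from its stream to its user. Represent a relay by an edge from its stream to a new vertex. Fact C then schedules all transmissions in the $w$ slots, with each user served once per slot.

Let $E_i$ be the set of videos live at some time in epoch $i$ under the given orders. The epochs containing a video are consecutive, and $|E_i\cap E_{i+1}|\le K$.

**(a) Solution construction.** Use epochs of $B$ slots, the last possibly shorter. Then $|E_i|\le NB\kappa$. In an epoch of $w$ slots, apply Lemma 6 to $E_i$ with $p=B\kappa$ and $c=\lceil Uw/N\rceil$. Let $m_i(v)$ be the resulting number of *serving copies* of $v$. For warm-up epochs $i\le0$, put $E_i=\emptyset$ and $m_i=0$.

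In epoch $i$ we also keep $g_i(v)$ *seed copies* of $v$. Each supplies up to three copies for the next epoch. Put $y_i(v)=m_i(v)+g_i(v)$. There are no seeds in the last epoch. Going backwards, define
$$g_i(v)=\begin{cases}\lceil y_{i+1}(v)/3\rceil&\text{if }y_{i+1}(v)\ge2\text{ or }v\in E_i\cap E_{i+1},\\0&\text{otherwise.}\end{cases}$$
If $g_i(v)>0$, all copies of $v$ for epoch $i+1$ are relayed from the seeds during epoch $i$. If $g_i(v)=0$ and $y_{i+1}(v)=1$, the CDN sends that one copy.

**CDN transmissions.** Let $v\in E_i$ exactly for $a\le i\le b$. Then $y_i(v)=0$ for $i>b$, and $g_i(v)>0$ for $a\le i<b$. Going backwards from epoch $a$, the number of copies is divided by three and rounded up until it reaches 1, and is 0 before that. Hence the CDN sends $v$ exactly once.

By backward induction, $y_i(v)\le N+\lceil2N/3\rceil\le2N$. So $\lceil\log_32N\rceil$ warm-up epochs suffice.

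**Constraint satisfaction.** Let $g_i=\sum_vg_i(v)$. Videos with $y_{i+1}(v)=1$ contribute at most $K$ to $g_i$. A video with $y_{i+1}(v)\ge2$ contributes at most $y_{i+1}(v)/2$.

Among the latter videos, those with $m_{i+1}(v)\ge2$ have at most $2N$ serving copies in total, by Lemma 6. Those with $m_{i+1}(v)=1$ also have a seed in epoch $i+1$, so they lie in $E_{i+1}\cap E_{i+2}$. Therefore
$$g_i\le K+\tfrac12(g_{i+1}+2N+K),$$
and backward induction gives $g_i\le3K+2N\le5\kappa N$.

Spread the seeds evenly. Each peer then holds at most $5\kappa$ seeds and makes at most $15\kappa$ relays per epoch. The choice of $B$ gives $\lceil UB/N\rceil+15\kappa\le dB$. The last epoch has no relays, and $\lceil Uw/N\rceil\le dw$. So every epoch can be scheduled.

A peer stores its copies for the current and the next epoch. This needs at most $2(B\kappa+1+5\kappa)\le s$ positions.

Without warm-up, the CDN sends all copies for epoch 1. This adds at most $N+g_1\le3(K+N)$ transmissions.

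**(b)** Choose the epochs from left to right, each as long as possible subject to $|E_i|\le N(s-1)$. A single slot always qualifies. Apply Lemma 6 with $p=s-1$ and $c=dw$, and load all copies from the CDN.

An epoch other than the last, together with the following slot, has more than $N(s-1)$ live videos. At most $K$ of them were played before the epoch, and at most $K$ are first played in the following slot. So at least $N(s-1)-2K\ge Ns/2$ videos are first played in the epoch. There are thus at most $2V/(Ns)$ boundaries between epochs.

Each boundary adds at most $K$ repeated videos, and each epoch adds at most $N$ additional copies. Hence
$$M\le V+N+(K+N)\frac{2V}{Ns}\le\Big(1+\frac{4\kappa}s\Big)V+N.\qquad∎$$

**Corollary 1.** *There is an absolute constant $C'$ such that the following holds for all recommendation sets with $T\le\exp(U^{1/6})$.*

*(a) If $0<\varepsilon\le1$, $Nd\ge(1+\varepsilon)U$ and $s\ge C'd/\varepsilon$, then $M=V$ is attained with relays and $O(\varepsilon^{-1}\ln2N)$ warm-up slots.*

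*(b) If $Nd\ge U$ and $s\ge C'd$, then $M\le(1+C'd/s)V+N$ is attained without relays or warm-up.*

*Proof.* Theorem 1 gives $K=O(U)$, so $\kappa=O(d)$. In (a), $Nd-U\ge\varepsilon Nd/2$, so $B=O(1/\varepsilon)$. Apply Theorem 2. ∎

The same proof shows that total storage $Ns=O((K+N)/\varepsilon)$ suffices in (a). The saving from large audiences in Theorem 1 therefore carries over to the peers.

### 4.4 Algorithm Description

The construction gives the Balanced Windows with Edge Coloring (BWEC) algorithm.

> **Algorithm 1: BWEC**
>
> **Input:** the sets $R_u$ and the parameters $N,d,s$.
>
> 1. **Lengths.** Compute the sets $A_j$, the lengths $\ell_v$ and the levels $k(u,v)$.
> 2. **Positions.** Run the $q$ signing rounds and form the windows $W_v$.
> 3. **Ordering.** Compute the allowances and solve the flow problem of Lemma 5 for each user. Return to step 2 if the width exceeds the bound of Theorem 1.
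> 4. **Placement.** Cut the horizon into epochs and place copies as in Theorem 2(a) or 2(b).
> 5. **Scheduling.** Edge-color each epoch to obtain the final playlists and transmissions.

### 4.5 Complexity Analysis

We count real arithmetic operations and Gaussian samples at unit cost. Step 1 makes $O(z)$ passes over the $UT$ requests. Step 2 applies Fact A $O(z)$ times, to $V$ vectors of dimension $O(V+Uz)$. Step 3 solves $U$ flow problems with $O(T^2)$ arcs and flow value $T$, in $O(UT^3)$ time altogether. Steps 4 and 5 use sorting and bipartite edge coloring. The expected running time is polynomial in $U$, $T$ and $Nd$.

## 5. Performance Evaluation

The evaluation is analytical. We compare BWEC with the best possible orders, and then with strategies that omit one of its two ingredients.

### 5.1 A Lower Bound on Storage

The proof adapts the standard second-moment argument for the discrepancy of Hadamard set systems.

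**Theorem 3.** *Let $r\ge4$ be a power of two, let $r$ divide $T$, and let $2r-1$ divide $U$. There is an instance in which every video has $r$ viewers and all playback orders have width at least $U/(8\sqrt r)$. Every schedule for it with $M=V$ has $Ns\ge U/(8\sqrt r)$, whatever the bandwidth and warm-up.*

*Proof.* **Instance construction.** Write $n=2r-1=2^m-1$. Divide the users into communities of size $n$ with disjoint libraries. In each community, index the users and the video types by the nonzero vectors of $\mathbb F_2^m$. Each type has $T/r$ videos. They are recommended to the users whose inner product with the type is 1.

Each user receives $T$ videos. Each type has $r$ viewers, and two distinct types share $r/2$ viewers.

**Counting.** Fix the orders and a community, and let $w=r/4$. Let $p$ count the videos whose plays all lie in the first $w$ slots, and let $p_u$ count those recommended to $u$. Let $X$ count the videos played both in these slots and later. Then $w-X\le p_u\le w$, and
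$$\sum_up_u=rp,\qquad\sum_up_u^2\ge rp+\frac r2\,p(p-1).$$
The first identity gives $p\le nw/r=n/4$. Since $2r=n+1$, the variance of $p_u$ over the community is at least
$$\frac r{2n}(p+p^2)-\frac{r^2p^2}{n^2}=\frac r{2n}\Big(p-\frac{p^2}n\Big)\ge\frac{3p}{16}.$$
The variance is also at most $X^2/4$. Since $p\ge w-X$ and $X$ is an integer,
$$2X^2\ge X^2+X\ge3w/4,$$
so $X\ge\sqrt r/4$.

Summing over the communities, at least $U/(8\sqrt r)$ videos are played both by slot $w$ and after it. All are live in slot $w$. If such a video leaves the CDN only once, some peer must hold it in slot $w$. ∎

For $r\le U/\ln^6(2UT)$, the bounds of Theorems 1 and 3 differ by a factor $O(\sqrt{\ln r})$. For $r=4$ and $Nd\le2U$, Theorem 3 requires $s\ge d/32$. So for fixed $\varepsilon$, the storage in Corollary 1(a) is optimal up to a constant.

### 5.2 Comparative Strategies

**Proposition 1.** *Suppose that every video has exactly $r$ viewers.*

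*(a) With fixed cache contents and any orders, the CDN serves at least $UT-rNs$ requests.*

*(b) With independent uniformly random orders and any cache replacement, even one that knows the orders in advance, every divisor $w$ of $T$ gives*
$$\mathbb EM\ge UT\Big(1-\frac{rw}{2T}-\frac{Ns}{Uw}\Big).$$

*Proof.* In (a), the cached videos account for at most $rNs$ requests.

For (b), cut the horizon into blocks of $w$ slots. The expected number of distinct videos played in a block is
$$V\big(1-(1-w/T)^r\big)\ge Uw\Big(1-\frac{rw}{2T}\Big).$$
At most $Ns$ of them are cached in the slot before the block. The CDN must send each of the others during the block. Sum over the $T/w$ blocks. ∎

Fix $r$ and $\varepsilon$, and take peers as in Corollary 1(a) with $Ns=O(U/\varepsilon)$. Let $T\le\exp(U^{1/6})$ be a growing perfect square and put $w=\sqrt T$. Both strategies in Proposition 1 need $(1-o(1))UT$ CDN transmissions. This includes the optimal algorithm of [1] under any fixed placement. BWEC needs exactly $UT/r$.

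## 6. Conclusion

Playlist ordering can address both limits of a PCDN at once. In the slotted model with known recommendations and $T\le\exp(U^{1/6})$, constant storage per stream achieves the CDN traffic of unlimited storage. The exact result uses relays, a warm-up and a fixed fraction of spare bandwidth. Without these, when $Nd\ge U$ and $s/d$ exceeds a constant, the excess is $O(d/s)V+N$.

Our constants are large and have not been optimized, so the results describe scaling and do not predict gains for very short playlists. Three questions remain open:

1. Can the factor $\sqrt{\ln 2r}$ and the additive term be removed from Theorem 1?
2. Is $M=V+O(N)$ possible with constant storage per stream, no relays and $Nd=U$?
3. What survives when watch times are not known in advance?

## Appendix A. Heterogeneous Peer Nodes

Suppose that peer $n$ has $d_n$ streams and storage $s_n$. Split it into $d_n$ virtual peers, each with one stream and storage $\lfloor s_n/d_n\rfloor$. A schedule for the virtual peers is also a schedule for the physical ones. Hence, for $T\le\exp(U^{1/6})$, Corollary 1(a) gives $M=V$ whenever $\sum_nd_n\ge(1+\varepsilon)U$ and $s_n\ge\lceil C'/\varepsilon\rceil d_n$ for all $n$. In the warm-up bound, $N$ is replaced by $\sum_nd_n$.
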